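# Multidimensional on-line bin-packing: The average-case cost of one memory probe per item

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every on-line algorithm for $d$-dimensional bin packing that accesses one $w$-bit memory word per item has expected wasted space $\Omega(n^{\frac{d+1}{d+2}}w^{-\frac1{d+2}})$ on $n$ uniformly random items. The `HashPacking` algorithm of Chang, Wang and Kankanhalli is of this kind with $w=O(\log n)$, so its exponent is optimal among such algorithms. The bound is tight for $C\log n\le w\le n^{\alpha}$, where $\alpha<\frac1{d+1}$ is fixed. With two accesses per item, a randomized algorithm achieves $O(n^{\frac d{d+1}}\log^2 n)$. We also show that every on-line algorithm with $S$ bits of memory has expected wasted space $\Omega(nS^{-1/d})$, however many bins it keeps open.

**Keywords:** Average-case analysis, bin-packing, cell-probe model, lower bounds, on-line algorithms.

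## 1 Introduction

In $d$-dimensional bin-packing, boxes with sides in $(0,1]$ are placed into unit cubes without overlap or rotation. An on-line algorithm must place each box before seeing the next. It is *closed-end* if it knows the number of boxes in advance, and *open-end* otherwise. We study the expected empty volume of the used bins when all sides are independent and uniform.

For $d=1$, Shor [13, 14] showed that the best open-end algorithm wastes $\Theta(\sqrt{n\log n})$. For $d\ge3$, Karp, Luby and Marchetti-Spaccamela [11] obtained $O(n^{\frac{d-1}d})$ off-line. Chang, Wang and Kankanhalli [5] gave the on-line algorithm `HashPacking`, which wastes $O(n^{\frac{d+1}{d+2}})$. We know of no better published on-line bound for $d\ge2$.

`HashPacking` does very little work. It hashes an item to a counter, increments the counter, and takes the bin number from its value. One might hope to improve the exponent with a better hash function, a larger table, or other ways of cutting the bins. We examine this in the cell-probe model [15], where computation is free and only memory accesses are counted.

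Earlier lower bounds for packing with little storage limit the number of open bins. In one dimension, $k$ open bins force expected waste $\Omega(n/k)$ [6]; see [8] for the worst case in higher dimensions. Such bounds do not apply here, since a few counters can stand for very many open bins. Lower bounds in terms of bits are known for the maximum load in balls-and-bins processes [1, 4].

We prove the following for every fixed $d\ge1$, in both the closed-end and open-end settings.

* With one probe per item into $w$-bit words, the expected waste is $\Omega(n^{\frac{d+1}{d+2}}w^{-\frac1{d+2}})$ (Theorem 1). The hash function, the table size and the geometry of the packing are arbitrary.
* With $S$ bits in all and any number of probes, it is $\Omega(nS^{-1/d})$ (Theorem 2).
* The first bound is attained for $C\log n\le w\le n^{\alpha}$, and the second for $C\log^d n\le S\le n^{\alpha d}$, for any fixed $\alpha<\frac1{d+1}$ (Theorem 3).
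* A randomized algorithm with two probes into $O(\log n)$-bit words has expected waste $O(n^{\frac d{d+1}}\log^2n)$ (Theorem 4).

Thus, with one probe and $O(\log n)$-bit words, the bound of [5] can be improved by a factor of order $(\log n)^{\frac1{d+2}}$ and no more. A second probe improves the exponent.

## 2 Definition

The items $X_1,\dots,X_n$ are independent and uniform on $(0,1]^d$. We write $\mathrm{vol}(x)=\prod_i x^i$ for the volume of an item and $|U|$ for the Lebesgue measure of a set. Bins have names from a countable set, and a bin is *used* if it receives an item. The wasted space $W$ is the empty volume of the used bins, so

$$E[W]=E[\text{number of used bins}]-n2^{-d}.\tag{1}$$

In the open-end setting, as in [5, 13], the number of items is uniform on $\{1,\dots,n\}$ and only $n$ is known. The positive constants $c,C$, and those in asymptotic notation, depend only on $d$ (and on $\alpha$ where it appears).

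A *one-probe algorithm* with word length $w\ge1$ has a countable table of $w$-bit words with prescribed initial contents. It treats the item $x$ arriving at time $t$ as follows:

1. Compute an address $h_t(x)$ and read the word $s$ stored there.
2. Place $x$ in a bin and at a position determined by $(t,x,s)$.
3. Replace $s$ by a word determined by $(t,x,s)$.

These rules are arbitrary measurable functions. They may also depend on $n$ and on a random seed independent of the items. The packing must be legal with probability one. The table is the only record of past items: there is no further register, and the bins cannot be inspected.

An *algorithm with $S$ bits of memory* is the special case of a single word of length $S$. This covers any number of probes into a memory of total size $S$.

`HashPacking` gives each item a bucket and one of $2^d$ types. The $k$-th item of a given type in a bucket always enters the $k$-th bin of that bucket. With one counter for each bucket and type, it is therefore a one-probe algorithm with $w=\lceil\log_2(n+1)\rceil$.

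## 3 Lower bounds

Fix a one-probe algorithm. By conditioning on the seed, we may assume that it is deterministic.

The *class* of $x$ at time $t$ is $\{y:h_t(y)=h_t(x)\}$. Given $\theta>0$, call $x$ *light* at time $t$ if its class has measure less than $\theta$, and *heavy* otherwise. Put $\kappa=2^{-d}/8$.

The proof has two cases. If many items are light, they are spread over many words, and the random fluctuations at different words cannot offset one another. If most items are heavy, a word must serve more shapes than it can keep track of.

Call an item *big* if all its sides exceed $\frac12$. A bin holds at most one big item, and the expected number of big items is $n2^{-d}$. Let

$$z(x)=\mathrm{vol}(x)-\mathbf 1[x\text{ is big}].$$

**Lemma 1** *Partition the addresses into groups $1,\dots,M$, and let $J_t$ be the group of $h_t(X_t)$. Let $(X'_t)$ be a conditionally independent copy of $(X_t)$ given $J=(J_1,\dots,J_n)$. Then*

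$$\sum_{j=1}^M E\Big|\sum_{t:J_t=j}\big(z(X_t)-z(X'_t)\big)\Big|\le 20\,E[W].$$

**Proof**

For a bin $b$, let $V$ be its filled volume and $G$ its number of big items. Put $\Delta_b=(1-V)+(1-G)$ if $b$ is used, and $\Delta_b=0$ otherwise. Then $|V-G|\le\Delta_b$, and (1) gives $E\sum_b\Delta_b=2E[W]$.

Fix $b$ and condition on $J$. The items remain independent, and the placements within a group depend only on the items of that group. Hence the contributions $(V_j,G_j)$ of the groups to $(V,G)$ are independent.

Legality now has two consequences. First, the essential suprema $\bar V_j$ of the $V_j$ satisfy $\sum_j\bar V_j\le1$. Second, at most one group has positive probability of putting a big item in $b$. Renumber the groups so that $G=G_1$ almost surely.

For $j\ge2$ choose constants $a_j$ as follows, and put $R=\sum_{j\ge2}|V_j-a_j|$.

* If $\Pr(G=0)\ge\frac12$, take $a_j=0$. When $G=0$ and $R>0$, the bin is used and $R\le1\le\Delta_b$.
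* Otherwise take $a_j=\bar V_j$. When $G=1$, we have $R\le\sum_{j\ge1}(\bar V_j-V_j)\le1-V=\Delta_b$.

In both cases $R\le\Delta_b$ on an event that is independent of $R$ and has probability at least $\frac12$. Thus $E[R]\le2E[\Delta_b]$.

With $a_1=-\sum_{j\ge2}a_j$, we have $|V_1-G_1-a_1|\le\Delta_b+R$. Therefore

$$\sum_j E|V_j-G_j-a_j|\le5E[\Delta_b].$$

The same holds, with the same constants, for the packing of $(X'_t)$. So

$$\sum_jE\big|(V_j-G_j)-(V'_j-G'_j)\big|\le10E[\Delta_b].$$

Summed over all bins, $V_j-G_j$ equals $\sum_{t:J_t=j}z(X_t)$. The lemma follows by the triangle inequality and averaging over $J$. □

**Lemma 2** *If $\theta\ge1/n$ and the expected number of light items is at least $\kappa n$, then $E[W]\ge c\sqrt{n/\theta}$.*

**Proof**

Put $a=\kappa/6$. Call $t$ *active* if $X_t$ is light with probability at least $3a$. There are at least $\kappa n/2$ active times.

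The distribution function of $z(X_1)$ is uniformly continuous. So there is $g>0$, depending only on $d$, such that $z(X_1)$ falls in any interval of length $2g$ with probability less than $a$.

For active $t$, order the light points by $z$. Let $A_t$ be the lowest part of measure $a$, and $B_t$ the highest part of measure $a$. Measure at least $a$ lies between them, so

$$z(y)-z(x)\ge2g\qquad(x\in A_t,\ y\in B_t).\tag{2}$$

Let $M=\max(1,\lfloor a/(16\theta)\rfloor)$, so that $a/(32\theta)\le M\le n$, and put $\rho=a/(2M)$. Assign the addresses independently and uniformly to $M$ groups, and fix a group $j$.

The measure of the part of $A_t$ hashed to group $j$ has mean $a/M$. Its variance is at most $\theta a/M$, because the classes meeting $A_t$ have measure less than $\theta$. By Chebyshev's inequality, it is less than $\rho$ with probability at most $\frac14$. (For $M=1$ this probability is zero.) The same is true of $B_t$.

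Call an active time *good* if both measures are at least $\rho$. The number $k$ of good times satisfies $E[k]\ge\kappa n/4$.

For a fixed grouping, the variables $\xi_t=\mathbf 1[J_t=j]\,(z(X_t)-z(X'_t))$ are independent and symmetric. By (2), any value of $z(X'_t)$ is at distance at least $g$ from all of $z(A_t)$ or from all of $z(B_t)$. Hence $\Pr(|\xi_t|\ge g)\ge\rho$ for good $t$. Khintchine's inequality gives

$$E\Big|\sum_t\xi_t\Big|\ge\frac1{\sqrt3}E\Big(\sum_t\xi_t^2\Big)^{1/2}\ge\frac g{\sqrt3}E\sqrt N,$$

where $N$ is binomial with parameters $k$ and $\rho$.

Now average over the grouping as well. We have $E[N]\ge\kappa n\rho/4$. Since $n\rho\ge a/2$, we also have $E[N^2]\le n\rho+(n\rho)^2\le C(n\rho)^2$. By Hölder's inequality,

$$E\sqrt N\ge E[N]^{3/2}E[N^2]^{-1/2}\ge c\sqrt{n/M}.$$

Summing over $j$ and applying Lemma 1 gives $E[W]=\Omega(\sqrt{nM})=\Omega(\sqrt{n/\theta})$. □

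For the second case we need to know that a region nearly determines any box that nearly fills it. Put $\eta=\kappa/d$ and $v=\eta^d$. An item is *fat* if all its sides are at least $\eta$, and *thin* otherwise. A random item is thin with probability at most $\kappa$.

Given $\delta>0$ and a measurable $U\subseteq[0,1]^d$, let $T(U)$ be the set of fat items $x$ with $\mathrm{vol}(x)\ge|U|-\delta$ that can be placed inside $U$ up to a null set.

**Lemma 3** *$T(U)$ has measure at most $\tau=(\delta/v)^d$, and it is empty if $|U|<v$.*

**Proof**

Let $x,y\in T(U)$ occupy the boxes $Q,Q'$ in $U$. If $x^i>y^i$, then

$$(x^i-y^i)\,\eta^{d-1}\le|Q\setminus Q'|\le|U\setminus Q'|\le\delta.$$

So $T(U)$ lies in a cube of side $\delta/v$. The second claim holds because a fat item has volume at least $v$. □

The next proof uses three familiar ideas. Fixing intermediate memory states makes parts of the input independent, which is the rectangle property of communication protocols. We take a union bound over memory states, as in [1]. Case (c) is a nearest-neighbor estimate like the one in [10].

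**Lemma 4** *If $0<\theta\le1$ and the expected number of light items is at most $\kappa n$, then $E[W]\ge c\,n(\theta/w)^{1/d}$.*

**Proof**

Let $L=\lceil w/\kappa\rceil$, and choose $\delta$ so that $\tau=\kappa v\theta/(4L)$. Then $c(\theta/w)^{1/d}\le\delta\le v$.

*Blocks.* Let $H=(h_t(X_t))_{t\le n}$ be the sequence of addresses. Given $H$, the items are independent, each is uniform on its class, and it is known which are heavy.

For each address, divide the times at which it is probed into consecutive *blocks* of $L$ times, the last possibly shorter. Let $\Sigma$ list the content of the probed word at the end of every full block. Given $H$, there are at most $2^{wn/L}\le2^{\kappa n}$ possible values of $\Sigma$.

Condition on a value of $(H,\Sigma)$ of positive probability. This fixes the initial word of each block. Given $H$, the condition on $\Sigma$ says that each full block transforms its specified initial word into its specified final word. This is a separate condition on the items of each block. Hence the blocks are conditionally independent, and the placements in a block depend only on its own items.

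*Territories.* For a bin $b$ and a block $j$, define the *territory* $U_{b,j}$ as the set of points of $b$ that, with positive conditional probability, are interior to an item of block $j$.

By independence and legality, the territories in a bin are disjoint. By Fubini's theorem, almost surely every item lies in the territory of its block, up to a null set.

Call a territory *large* if its measure is at least $v$. Call a bin *likely* if its conditional probability of being used is at least $\frac12$. There are at most $2n$ likely bins, and so they contain at most $2n/v$ large territories. All these notions are determined by $(H,\Sigma)$.

*Counting the bins.* Let $b$ be a used bin, $X_t$ its last item, and $j$ the block of $t$. Assign $b$ to the first case below that applies. We bound the expected number of bins in each case.

(a) *The bin contains a light or thin item.* The bound is $2\kappa n$.

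(b) *The bin wastes more than $\delta$.* The bound is $E[W]/\delta$.

(c) *Either $X_t$ is alone in $b$, or $b$ contains an earlier item of block $j$.*

For a fixed $t$, condition only on $X_1,\dots,X_{t-1}$ and $h_t(X_t)$. The earlier items of the block are then known, and they occupy at most $L-1$ bins. Together with an empty bin, these give at most $L$ free regions $U$, and $X_t$ must belong to one of the sets $T(U)$. A heavy $X_t$ is uniform on a set of measure at least $\theta$, so this has probability at most $L\tau/\theta$. Summing over $t$ gives the bound $nL\tau/\theta$.

(d) *The bin is not likely.*

Since (a) and (c) fail, $b$ holds fat items of two blocks, and so has two large territories. Given $(H,\Sigma)$, consider any bin that is not likely and has two large territories. Let $p_i$ be the probability that block $i$ uses it, so that $\prod_i(1-p_i)>\frac12$.

The events "block $i$, and no other, uses the bin" are disjoint and have probability at least $p_i/2$. Each leaves a large territory empty. The expected waste in the bin is therefore at least $\frac v2\sum_ip_i$, which is at least $\frac v2$ times the probability that it is used. Summing over bins gives the bound $2E[W]/v$.

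(e) *None of the above.*

Now $b$ is likely, and $X_t$ is the only item of block $j$ in $b$. The rest of $U_{b,j}$ stays empty, so $X_t\in T(U_{b,j})$. Put

$$P_j(H,\Sigma)=\bigcup_{b\text{ likely}}T(U_{b,j}).$$

By Lemma 3, $\sum_j|P_j|\le2n\tau/v$.

Condition now on $H$ alone. For each possible value $\sigma$ of $\Sigma$, let $N_\sigma$ count the heavy items that lie in the set $P_j(H,\sigma)$ of their own block. The number of bins in this case is at most $N_\Sigma\le\max_\sigma N_\sigma$.

For fixed $\sigma$, $N_\sigma$ is a sum of independent indicators with mean at most $\mu=2nL\tau/(v\theta)$. Thus $E[2^{N_\sigma}]\le e^\mu$, and Jensen's inequality gives the bound

$$E\max_\sigma N_\sigma\le\log_2\sum_\sigma E[2^{N_\sigma}]\le\kappa n+\frac{3nL\tau}{v\theta}.$$

The expected number of used bins is at least $n2^{-d}=8\kappa n$. Adding the five cases,

$$8\kappa n\le3\kappa n+\frac{4nL\tau}{v\theta}+\Big(\frac1\delta+\frac2v\Big)E[W]\le4\kappa n+\frac3\delta E[W].$$

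Hence $E[W]\ge\kappa n\delta$. □

To balance the two lemmas, choose $\theta=(w^2/n^d)^{\frac1{d+2}}$. Then $\theta\ge1/n$ and

$$\sqrt{n/\theta}=n(\theta/w)^{1/d}=n^{\frac{d+1}{d+2}}w^{-\frac1{d+2}}.$$

One of Lemmas 2 and 4 always applies, since every item is light when $\theta>1$. In the open-end setting, apply the resulting bound to each number of items between $n/2$ and $n$.

**Theorem 1** *For all $n,w\ge1$, every one-probe algorithm with word length $w$, randomized or not, closed-end or open-end, has*

$$E[W]\ge c\,n^{\frac{d+1}{d+2}}\,w^{-\frac1{d+2}}.$$

If the table has a single word, no item is light for $\theta=1$. Lemma 4 then gives the following.

**Theorem 2** *For all $n,S\ge1$, every on-line algorithm with $S$ bits of memory, randomized or not, closed-end or open-end, has $E[W]\ge c\,nS^{-1/d}$.*

## 4 One-probe bin-packing

This section and the next use the corner packing of [11, 5], with one change: an item has some choice of counter. We assume throughout that $n$ is large.

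Let $m$ be even. A *shape* is a vector $q\in\{1,\dots,m\}^d$. Its *slot* is the box whose $i$-th interval is $[0,\frac{q^i}{m+1}]$ if $q^i\le m/2$, and $[1-\frac{q^i}{m+1},1]$ otherwise. The *family* of $q$ consists of the $2^d$ shapes obtained by replacing any of the $q^i$ by $m+1-q^i$. The slots of a family tile the unit cube.

Each shape has a counter $n_q$, initially zero. To *charge* an item to $q$, increment $n_q$ and put the item in the slot of $q$ in bin number $n_q$ of its family. If the item does not fit in that slot, it is a *misfit*, and it goes alone into a spare bin named $(q,n_q)$. The packing is always legal.

**Lemma 5** *If $k$ random items are charged and $F$ of them are misfits, then*

$$E[W]\le E[F]+\sum_qE\big|n_q-km^{-d}\big|.$$

**Proof**

The number of bins of a family is at most its largest counter. This is at most $km^{-d}$ plus the sum of $|n_q-km^{-d}|$ over the family. There are $(m/2)^d$ families, so the claim follows from (1). □

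The *home* of $x$ is the shape with coordinates $\lceil mx^i\rceil+2$, reduced modulo $m$. It is uniformly distributed. Since $\frac{i+1}{m+1}\ge\frac im$ for $i\le m$, we have:

(∗) If all sides of $x$ are at most $1-2/m$, then $x$ fits every shape that is at most one below its home in each coordinate.

Now let $K\le m$ be powers of two with $K\ge3\ln n$ and $m^d\le n$. Divide the shapes into *segments* of $K$ shapes that are consecutive in the first coordinate and agree in the others.

We keep the counters of a segment so even that all $K$ of them fit in $O(K)$ bits. The rule is a multiplicative form of the Haar balancing of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [7].

Make the shapes of a segment the leaves of a complete binary tree. For a node $u$ of height $\ell\ge1$, let $\beta_u=2^{-\ell}/(2\ell^2)$. Let $D_u$ be the sum of the counters below its left child minus the sum below its right child. Put $\Phi=\sum_u\beta_u|D_u|$.

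The word of the segment stores its total count and the vector $(D_u)$. These determine all its counters. The algorithm $\texttt{TreePacking}_{m,K}$ treats an item $x$ as follows:

1. Read the word of the segment containing the home of $x$. Let $y\in(0,K]$ be $mx^1+2$ modulo $K$, so that the home is leaf $\lceil y\rceil$.
2. Give the root the interval $(0,K]$. Each node $u$ passes the left fraction $\frac12(1-\beta_u\,\mathrm{sgn}\,D_u)$ of its interval to its left child, and the remainder to its right child.
3. Charge $x$ to the leaf whose interval contains $y$, and update the word.
4. If now $\Phi>11K$, store an overflow flag in place of $(D_u)$. Later items of this segment skip steps 2–4. Each increments the total count and goes alone into a bin named by the segment and that count.

**Lemma 6** *$\texttt{TreePacking}_{m,K}$ is a one-probe algorithm with $m^d/K$ words of $32K$ bits. For any number $k\le n$ of items,*

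$$E[W]=O\Big(\frac nm+\sqrt{\frac{nm^d}K}+m^d\log^4K\Big).$$

**Proof**

A node of height $\ell$ has $\ln(4/\beta_u^2)\le5\ell$, and there are $K2^{-\ell}$ such nodes. Hence

$$\prod_u4\beta_u^{-2}\le e^{10K}.\tag{3}$$

The number of integer vectors with $\Phi\le11K$ is at most

$$e^{11K}\prod_u\sum_{D\in\mathbb Z}e^{-\beta_u|D|}\le e^{11K}\prod_u(1+2/\beta_u)\le e^{21K}.$$

So $31K$ bits hold the vector, and $K$ more hold the count and the flag.

We first analyze the process with unbounded words and without step 4.

The interval of a node of height $\ell$ has length at most $2^\ell\prod_{i\ge1}(1+2^{-i}/(2i^2))<1.4\cdot2^\ell$. Its dividing point is thus within $0.35/\ell^2$ of its midpoint. By induction from the root, every endpoint is within $\sum_\ell0.35/\ell^2<1$ of the integer it would be under exact halving. An item is therefore charged to its home or to an adjacent leaf. By (∗), $E[F]\le2dn/m$.

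Given the segment, $y$ is uniform and independent of the past. The descent thus has the same law as one in which each node tosses its own coins, moving left with probability $\frac12(1-\beta_u\,\mathrm{sgn}\,D_u)$. Indexed by the number of visits to $u$, the processes $D_u$ are then independent Markov chains.

If $D_u\ne0$, a visit multiplies $e^{\beta_u|D_u|}$ in expectation by

$$\cosh\beta_u-\beta_u\sinh\beta_u\le1-\beta_u^2/2.$$

If $D_u=0$, the new value is at most 2. By induction, after any fixed number of visits,

$$E\big[e^{\beta_u|D_u|}\big]\le4\beta_u^{-2}.\tag{4}$$

The number of visits to $u$ by a given time depends only on the arrivals to the segment and the chains of the proper ancestors of $u$. We may therefore take expectations level by level, starting at height 1. By (3) and (4), $E[e^\Phi]\le e^{10K}$ at any given time.

It follows that $\Phi$ exceeds $11K$ in some segment at some time with probability at most $nm^de^{-K}\le1/n$. Since $W\le n$, step 4 changes $E[W]$ by at most 1.

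Finally, let $N$ be the total count of the segment containing $q$. Then

$$n_q=\frac NK+\sum_u\pm\,2^{-\ell(u)}D_u,$$

where $u$ runs over the proper ancestors of $q$ and $\ell(u)$ is the height. By (4) and Jensen's inequality, $E|D_u|\le5\ell/\beta_u=10\ell^32^\ell$. Hence $E|n_q-N/K|=O(\log^4K)$.

Since $N$ is binomial with parameters $k$ and $Km^{-d}$, we have $E|N/K-km^{-d}|\le\sqrt{n/(Km^d)}$. Lemma 5 completes the proof. □

Fix $\alpha<\frac1{d+1}$, and suppose that $192\ln n\le w\le n^\alpha$. Let $K$ be the largest power of two with $32K\le w$, and $m$ the largest power of two with $m^{d+2}\le nK$. Then $m/K$ is at least a fixed positive power of $n$, and the conditions on $m$ and $K$ hold. The first two terms in Lemma 6 have order $n(nw)^{-\frac1{d+2}}$. The third is smaller, because $m^d\le\frac nm\cdot\frac Km$.

Suppose instead that $32(6\ln n)^d\le S\le n^{\alpha d}$. Let $K=m$ be the largest power of two with $32m^d\le S$. The whole table then fits in $S$ bits. Since $m^{d+1}\le n^{\alpha(d+1)}$, the term $n/m$ dominates.

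Together with Theorems 1 and 2, this proves the following.

**Theorem 3** *Fix $0<\alpha<\frac1{d+1}$. In both the closed-end and open-end settings:*

*(i) For $C\log n\le w\le n^\alpha$, the least expected wasted space of a one-probe algorithm with word length $w$ is $\Theta(n^{\frac{d+1}{d+2}}w^{-\frac1{d+2}})$.*

*(ii) For $C\log^dn\le S\le n^{\alpha d}$, the least expected wasted space of an on-line algorithm with $S$ bits of memory is $\Theta(nS^{-1/d})$.*

## 5 Two-probe bin-packing

Now give each counter its own word of $\lceil\log_2(n+1)\rceil$ bits. A *row* consists of the $m$ shapes that agree outside the first coordinate. We identify it with $\mathbb Z_m$.

We balance each row by comparing two counters, as in the two-choice method [2]. Adjacent counters would not serve. On a cycle, fixed monotone rules that see only two adjacent loads leave a gap of order at least $\sqrt m$ [12], and the better rule of [3] consults many other loads. We use occasional long jumps instead.

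Let $m=2\lfloor\frac12n^{\frac1{d+1}}\rfloor$ and $B=300\ln^2n$. Let $\pi_r$ be the probability distribution on $\{1,\dots,m/2\}$ proportional to $r^{-2}$, so that $\frac1{2r^2}\le\pi_r\le\frac1{r^2}$. The algorithm `JumpPacking` treats an item as follows:

1. Find its home, at position $i$ in its row, and draw $r$ with probability $\pi_r$.
2. Read the counters $n_i$ and $n_{i+r}$ of that row.
3. Charge the item to $i$ with probability $\frac12+\frac{n_{i+r}-n_i}{2B}$, truncated to $[0,1]$. Otherwise charge it to $i+r$.

We use Freedman's inequality [9] in the following form. Suppose martingale differences are bounded by 1 in absolute value and their conditional variances sum to at most $V$. Then their sum has absolute value at least $a$ with probability at most $2\exp(-\frac{a^2}{2(V+a)})$.

**Lemma 7** *With probability at least $1-2n^{-2}$, every counter stays within $B/2$ of the average of its row during the first $n$ items.*

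**Proof**

Fix a row. Let $y_s$ be its vector of counters after $s$ arrivals to the row, with $s/m$ subtracted from each entry. Stop at the first $s$ for which $\|y_s\|_\infty>B/2$.

Before stopping there is no truncation in step 3. Position $i$ is then chosen with probability

$$p_i=\frac1m-\frac{(\mathcal Ly_s)(i)}{mB}\le\frac2m,\qquad(\mathcal Ly)(i)=\sum_r\pi_r\Big(y(i)-\frac{y(i+r)+y(i-r)}2\Big).$$

Thus $y_{s+1}=Ay_s+\xi_{s+1}$, where $A=I-\mathcal L/(mB)$ and $\xi_{s+1}$ is the unit vector of the chosen position minus $p$. Set $\xi_s=0$ after the stopping time.

The matrix $A$ is symmetric, stochastic and circulant. Its eigenvalues are $1-\lambda_j/(mB)\in[0,1]$, where

$$\lambda_j=\lambda_{m-j}=\sum_r\pi_r\Big(1-\cos\frac{2\pi jr}m\Big).$$

Let $1\le j\le m/2$. There are at least $m/(4j)$ integers $r$ with $1\le r\le m/(2j)$, and each has $1-\cos\frac{2\pi jr}m\ge8j^2r^2/m^2$. Hence $\lambda_j\ge j/m$.

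Fix $i$ and $s\le n$. Let $f_l=A^l(e_i-\frac1m\mathbf 1)$, where $e_i$ is the $i$-th unit vector, and put

$$Y=\sum_{u=1}^s\langle f_{s-u},\xi_u\rangle.$$

Unless the process stopped before $s$, we have $Y=y_s(i)$.

The terms of $Y$ are martingale differences. They are bounded by 1 in absolute value, because the entries of $f_l$ lie in an interval of length 1. Their conditional variances sum to at most

$$\frac2m\sum_{l\ge0}\|f_l\|_2^2=\frac2{m^2}\sum_{j=1}^{m-1}\sum_{l\ge0}\Big(1-\frac{\lambda_j}{mB}\Big)^{2l}\le\frac{2B}m\sum_{j=1}^{m-1}\frac1{\lambda_j}\le8B\ln n.$$

Freedman's inequality gives $\Pr(|Y|\ge B/2)\le2e^{-B/(68\ln n)}\le2n^{-4}$. A union bound over $s\le n$ and the $m^d\le n$ counters proves the lemma. □

By (∗), a misfit occurs only if some side exceeds $1-2/m$ or the jump wraps around the row. The mean jump is $O(\log m)$, so $E[F]=O(n\log m/m)$.

After $k\le n$ items, each of the $m^{d-1}$ row totals is binomial with variance at most $n/m^{d-1}$. Lemmas 5 and 7 therefore give

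$$E[W]=O\Big(\frac{n\log m}m+\sqrt{nm^{d-1}}+m^dB\Big).$$

Substituting the values of $m$ and $B$ gives the last result.

**Theorem 4** *The randomized algorithm `JumpPacking` reads two words and writes one word of $\lceil\log_2(n+1)\rceil$ bits per item. Its expected wasted space is $O(n^{\frac d{d+1}}\log^2n)$ in both the closed-end and open-end settings.*

## 6 Remarks

`HashPacking` uses $O(n^{\frac d{d+2}}\log n)$ bits in all. By Theorem 2, every on-line algorithm with that much memory wastes $\Omega(n^{\frac{d+1}{d+2}}/\log^{1/d}n)$ in expectation. With $O(\log n)$-bit words, a better exponent therefore needs both a second probe and a polynomially larger table. `JumpPacking` is likewise within a polylogarithmic factor of the best possible for its memory.

Theorems 1 and 2 also hold if the algorithm may permute the sides of an item before placing it. A bin still holds at most one big item, and the only change in the proof is a factor $d!$ in Lemma 3.

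For $d=1$, Theorem 4 is within a polylogarithmic factor of the open-end lower bound of [13]. We have not determined the exact order of the least waste with two probes.
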